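# On the strength of non-separable approximations for general discrete-choice network revenue management

Claude

*Autonomous unpublished manuscript*

## Abstract

Upper bounds for choice network revenue management are usually compared with the choice deterministic linear program ($CDLP$). Kunnumkal and Talluri showed that a separable approximation of the value function tightens $CDLP$ by a factor of at most 2, whatever the network and the choice model. We ask which non-separable approximations are subject to a limit of this kind. We keep their model, in which choice probabilities are constant over time, and approximate the value function by a sum of functions of possibly overlapping blocks of resources. The *gain* of the approximation is the largest factor by which it tightens $CDLP$, over all products, fares, capacities, horizons and choice models. We show that a family of approximations has bounded gain if and only if its interaction graphs have bounded *bridge-depth*, a parameter that originates in the study of vertex cover. The largest gain at bridge-depth $d$ lies between $2^d-1$ and $(d+7)2^d$. Thus forests of any size gain at most 16, whereas chains of triangles have unbounded gain, even under independent or multinomial logit demand. If all capacities are equal, the dividing line is bounded treewidth instead. We also find the exact gain of disjoint blocks, which is $e/(e-1)$ for the separable approximation. The bound for forests fails if choice probabilities may vary over time.

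## 1 Introduction and literature review

In network revenue management (RM), a firm sells products that draw on shared, perishable resources, such as itineraries on flight legs or stays on hotel nights. Under a choice model of demand (Talluri and van Ryzin [19]), the firm selects an offer set in each period, and purchase probabilities depend on that set. The resulting dynamic program has exponentially many states, so much of the literature is concerned with upper bounds on its value.

The basic bound is the $CDLP$ of Gallego, Iyengar, Phillips, and Dubey [7] and Liu and van Ryzin [12]. Tighter bounds come from restricting the value function in the linear programming formulation of the dynamic program (Schweitzer and Seidmann [18]). Zhang and Adelman [21] use affine functions, and Meissner and Strauss [16] use separable piecewise-linear functions.

Kunnumkal and Talluri [9] show that there is a limit to what this achieves: $CDLP$ is never more than twice the piecewise-linear bound. The constant is independent of the number of resources, of the number of resources per product, and of the choice model. It therefore applies even when $CDLP$ overestimates the optimal revenue by an arbitrarily large factor.

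One response is to let resources interact in the approximation. Laumer and Barz [11] group resources into non-separable subnetworks, and Adelman, Barz, and Olivares-Nadal [1] generate non-separable basis functions dynamically. Overlapping blocks are standard for factored Markov decision processes, where treewidth governs the cost of solving the linear program (Guestrin, Koller, Parr, and Venkataraman [8]). We know of no work on how much interaction is needed to escape a constant-factor limit.

In this paper we answer that question for the model of [9], which has time-homogeneous choice probabilities. Join two resources by an edge if they share a block of the approximation. Our main result is that if this graph has bridge-depth $d$, then $CDLP$ is at most $(d+7)2^d$ times the resulting bound. Conversely, the worst-case factor is unbounded on every family of unbounded bridge-depth. Bridge-depth was introduced by Bougeret, Jansen, and Sau [3] to characterize polynomial kernels for vertex cover. Forests have bridge-depth one, and adding a vertex raises it by at most one. The result therefore covers any tree of pairwise terms, even when a fixed number of key resources is added to every term.

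Treewidth does not decide the question. A chain of triangles has treewidth two, but resources of increasing capacity along the chain can count sales, and the approximation can exploit the count. Unequal capacities are essential to this construction: we show that with equal capacities the gain is bounded exactly when the treewidth is.

These are worst-case statements. Under independent demands with at most $L$ resources per product, the deterministic bound is already within a factor $1+L$ of the optimal revenue (Ma, Rusmevichientong, Sumida, and Topaloglu [14]; Ma, MacRury, and Zhang [13]). Our upper bounds need no restriction on $L$ or on the choice model. Our examples of large gain have products that use many resources.

On the technical side, the upper bound requires a selling process on each small set of resources, with any two processes agreeing exactly on the resources they share. We obtain such processes by drawing without replacement from decks of randomized sales, and we show that the decks can be made to agree when the bridge-depth is bounded.

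We set out the model in §2 and construct approximations with unbounded gain in §3. The upper bound and the characterization are in §4. Disjoint blocks and equal capacities are treated in §5.

## 2 Model and notation

The resources form a finite set $\mathcal I$, and resource $i$ has integer capacity $c_i\ge1$. Product $j\in\mathcal J$ has fare $f_j\ge0$ and consumption vector $a^j\in\{0,1\}^{\mathcal I}$. The index $0$ denotes no purchase, with $a^0=0$. The periods are $t=1,\dots,\tau$.

The state $u$ records the units sold and lies in $\mathcal U=\prod_i\{0,\dots,c_i\}$. The products available at $u$ are $\mathcal Q(u)=\{j\in\mathcal J\mid u+a^j\in\mathcal U\}$. For $B\subseteq\mathcal I$, we write $u_B$ for the restriction of $u$ to $B$. We call $u$, or $u_B$, *open* if each of its coordinates is strictly below capacity.

We write $[x]^+=\max\{x,0\}$ and $[x]_0^1=\min\{[x]^+,1\}$. Convolution is denoted by $*$ and the unit mass at zero by $\delta_0$. Inequalities between measures are pointwise.

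### 2.1 Demand model

If $S\subseteq\mathcal J$ is offered, product $j\in S$ sells with probability $P_j(S)$, and nothing sells with probability $P_0(S)=1-\sum_{j\in S}P_j(S)$. The expected revenue is $R(S)=\sum_{j\in S}f_jP_j(S)$. As in [9], these probabilities are arbitrary but do not depend on $t$.

Demands are *independent* if $P_j(S)$ is the same for every $S$ containing $j$. The single-segment multinomial logit (MNL) model has $P_j(S)=\omega_j/(1+\sum_{j'\in S}\omega_{j'})$ for positive weights $\omega_j$.

### 2.2 Choice-based deterministic linear program

Since all periods are alike, $CDLP$ can be written as

$$V^{CDLP}=\max_{h\ge0}\Big\{\tau\sum_Sh_SR(S)\ \Big|\ \tau\sum_Sh_S\sum_{j\in S}P_j(S)a^j_i\le c_i\ \ \forall i,\quad\sum_Sh_S=1\Big\}.$$

Fix an optimal $h$. Let $p$ be the distribution of the consumption vector in one period when the offer set is drawn from $h$, and let $p_B$ be its marginal on $\{0,1\}^B$. The capacity constraints say that

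$$\tau\,p_{\{i\}}(1)\le c_i\quad\forall i.\tag{1}$$

### 2.3 Non-separable approximations

An *architecture* $\mathcal H$ is a collection of subsets of $\mathcal I$, called *blocks*, that covers $\mathcal I$. Let $\mathcal F(\mathcal H)$ be the space of all functions of the form $\sum_{B\in\mathcal H}v_B(u_B)$. The bound $V^{\mathcal H}$ is the minimum of $V_1(0)$ over $V_1,\dots,V_\tau\in\mathcal F(\mathcal H)$, with $V_{\tau+1}=0$, subject to

$$V_t(u)\ge R(S)+\sum_{j\in S\cup\{0\}}P_j(S)V_{t+1}(u+a^j)\qquad\forall t,\ u\in\mathcal U,\ S\subseteq\mathcal Q(u).\tag{2}$$

Singleton blocks give the piecewise-linear bound $V^{PL}$. The single block $\mathcal I$ gives the optimal expected revenue $V^{DP}$. In general $V^{DP}\le V^{\mathcal H}\le V^{PL}\le V^{CDLP}$, where the last inequality is from [16].

Our upper bounds on the gain use only two consequences of (2):

$$V_t(u)\ge V_{t+1}(u)\qquad\text{for all }u,\tag{3}$$

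$$V_t(u)\ge \frac{V^{CDLP}}{\tau}+\sum_ap(a)V_{t+1}(u+a)\qquad\text{for all open }u.\tag{4}$$

The first is the case $S=\emptyset$, and the second is the average of (2) with weights $h_S$. By (3), each $V_t$ is nonnegative. The state $0$ is open, so

$$V^{\mathcal H}\ge V^{CDLP}/\tau.\tag{5}$$

The *gain* of $\mathcal H$ is

$$\Gamma(\mathcal H)=\sup\ V^{CDLP}/V^{\mathcal H}.$$

The supremum is over all instances on the resource set $\mathcal I$ with $V^{CDLP}>0$, so products, fares, capacities, horizon and choice probabilities all vary. We write $\Gamma^{=}(\mathcal H)$ for the supremum over the instances whose capacities are all equal.

### 2.4 Interaction graphs and bridge-depth

The *interaction graph* $G(\mathcal H)$ has vertex set $\mathcal I$, with an edge between any two resources that share a block. We also regard a graph as an architecture, whose blocks are its vertices and edges.

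A graph $G'$ is a *minor* of $G$ if its vertices can be represented by disjoint connected vertex sets of $G$, called branch sets, with an edge between the branch sets of any two adjacent vertices.

A *tree decomposition* of $G$ is a tree whose nodes are vertex sets, called *bags*, such that every vertex and edge lies in a bag and the bags containing any given vertex form a subtree. Every clique then lies in a bag. The *treewidth* is the least possible size of a largest bag, minus one.

A *bridge* is an edge that lies on no cycle. A *tree of bridges* is a subtree whose edges are all bridges; a single vertex qualifies. The *bridge-depth* $\mathrm{bd}(G)$ is zero for the graph without vertices, and is the maximum over components for a disconnected graph. For a connected graph,

$$\mathrm{bd}(G)=1+\min\{\mathrm{bd}(G-V(T))\mid T\text{ is a tree of bridges of }G\}.$$

This form of the definition is Proposition 3.2 of [3], which also shows that contracting the bridges leaves the bridge-depth unchanged.

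The *chain of triangles* $C_k$ has vertices $b_1,\dots,b_k,e_2,\dots,e_k$ and is the union of the triangles $\{b_{s-1},e_s,b_s\}$ for $2\le s\le k$. The next lemma puts the structure theorem of [3] in the form we need.

**Lemma 1.** *(i) For every $k$, each graph of sufficiently large bridge-depth has $C_k$ as a minor. (ii) For every $d\ge1$, $\mathrm{bd}(C_{2^d-1})\le d$.*

*Proof.* Appendix. □

## 3 Approximations with unbounded gain

Constraints (2) range over all of $\mathcal U$, including states that no sequence of sales can reach. In this section we show that triangles allow the approximation to discard enough of these states to improve greatly on $CDLP$.

### 3.1 Conserved quantities and minors

**Lemma 2.** *Let $E_1,\dots,E_\tau\in\mathcal F(\mathcal H)$ take nonnegative integer values. Suppose that $E_1(0)=0$ and that $E_{t+1}(u+a^j)\le E_t(u)$ for all $t<\tau$, $u\in\mathcal U$ and $j\in\mathcal Q(u)\cup\{0\}$. If $V_1,\dots,V_\tau\in\mathcal F(\mathcal H)$ satisfy (2) whenever $E_t(u)=0$, then $V^{\mathcal H}\le V_1(0)$.*

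*Proof.* Add $M(\tau+1-t)E_t$ to $V_t$. The objective does not change, and the slack in (2) increases by at least $ME_t(u)$. For large $M$, all constraints hold. □

Usually $E_t=E$ will be a sum of squares of integer linear forms that vanish on every $a^j$. We call such a function $E$ *conserved*.

**Lemma 3.** *Let $G'$ be a minor of $G(\mathcal H)$. For every instance on the vertices of $G'$, there is an instance on $\mathcal I$ with the same choice probabilities, the same set of capacity values and the same $V^{CDLP}$, for which $V^{\mathcal H}\le V^{G'}$.*

*Proof.* Make each resource in a branch set a copy of the corresponding resource of $G'$, with the same capacity and used by the same products. Leave all other resources unused, and give them any of the existing capacity values. This preserves $V^{CDLP}$.

Let $E$ be the sum of $(u_i-u_l)^2$ over the edges $il$ inside branch sets. It is conserved, and $E(u)=0$ means that $u$ is constant on each branch set.

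Take a feasible solution for $G'$. Assign each vertex term to one resource of its branch set, and each edge term to an edge between the two branch sets. Where $E=0$, constraints (2) are those of the original instance. Lemma 2 completes the proof. □

### 3.2 Chains of triangles

**Proposition 1.** *Let $K\ge2$.*

*(i) If $G(\mathcal H)$ has $C_K$ as a minor, then $\Gamma(\mathcal H)\ge K$.*

*(ii) Let $L=\lceil2K\ln K\rceil$. If $G(\mathcal H)$ has $C_{LK}$ as a minor, then $V^{CDLP}/V^{\mathcal H}\ge K/4$ for some instance with independent demands, and for some instance with single-segment MNL demand.*

*Proof.* By Lemma 3, it suffices to construct instances on $C_K$ for part (i), and on $L$ disjoint copies of $C_K$ for part (ii). These copies form a subgraph of $C_{LK}$.

On $C_K$, put $e_1=b_1$. Give $e_s$ capacity 1 and $b_s$ capacity $s$. For $s=1,\dots,K$, let *bundle* $s$ be the set $\{e_s\}\cup\{b_s,\dots,b_K\}$. The function

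$$E(u)=\sum_{s=2}^K(u_{b_s}-u_{b_{s-1}}-u_{e_s})^2$$

belongs to $\mathcal F(C_K)$ and is conserved by sales of bundles. If $E(u)=0$, then $u_{b_K}=\sum_su_{e_s}$.

(i) Let the products be the $K$ bundles, each with fare 1, and let $\tau=K$. Set $P_j(\mathcal J)=1/K$, and let no other offer set produce a sale. Offering $\mathcal J$ throughout is feasible in $CDLP$, so $V^{CDLP}=K$.

The set $\mathcal J$ is available only if every $e_s$ is unsold. When $E(u)=0$, this forces $u=0$. Hence the functions $V_t(u)=\mathbb 1_{[u_{b_K}=0]}$, $t\le\tau$, satisfy (2) wherever $E=0$. By Lemma 2, the bound is at most 1.

(ii) Let a product consist of one bundle from each of the $L$ copies. There are $K^L$ products, each with fare 1. Let $\tau=2K$, and for $j\in S$ take either

$$P_j(S)=\frac{K^{-L}}2\qquad\text{or}\qquad P_j(S)=\frac{K^{-L}}{1+|S|K^{-L}}.$$

In both cases, offering $\mathcal J$ throughout is feasible in $CDLP$ and earns $K$.

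Let $z(u)$ be the number of copies in which $u_{b_K}=0$, and put

$$V_t(u)=\frac{2z(u)}L+\frac{\tau+1-t}K\qquad(t\le\tau).$$

Every sale makes $z$ zero, and $R(S)$ is the probability of a sale. Thus (2) holds if

$$R(S)\Big(1-\frac{2z(u)}L\Big)\le\frac1K.$$

This is clear when $z(u)\ge L/2$. Suppose that $z(u)<L/2$ and that $E$ vanishes on every copy. Then more than $L/2$ copies have a sold-out resource $e_s$, so

$$R(S)\le K^{-L}|\mathcal Q(u)|\le(1-1/K)^{L/2}\le1/K.$$

By Lemma 2, applied to the sum of the functions $E$ over the copies, the bound is at most $V_1(0)=4$. □

## 4 Bounding the gain by bridge-depth

We now show that long chains of triangles are the only source of unbounded gain. The following is the main result of the paper.

**Proposition 2.** *If $\mathrm{bd}(G(\mathcal H))\le d$, then every instance of the model of §2 satisfies*

$$V^{CDLP}\le(d+7)\,2^d\,V^{\mathcal H}.$$

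Exponential growth in $d$ is necessary. By Lemma 1(ii) and Proposition 1(i), a gain of $2^d-1$ occurs at bridge-depth at most $d$. Proposition 2 also completes the characterization.

**Proposition 3.** *For any family of architectures, the following are equivalent.*

*(a) The gains $\Gamma(\mathcal H)$ are bounded over the family.*

*(b) The ratio $V^{CDLP}/V^{\mathcal H}$ is bounded over the family and all instances with independent demands.*

*(c) The ratio is bounded over the family and all instances with single-segment MNL demand.*

*(d) For some $k$, none of the interaction graphs has $C_k$ as a minor.*

*(e) The interaction graphs have bounded bridge-depth.*

*Proof.* Clearly (a) implies (b) and (c). Each of these implies (d) by Proposition 1(ii). Lemma 1(i) shows that (d) implies (e), and Proposition 2 shows that (e) implies (a). □

We describe the idea behind Proposition 2 in §4.1 and prove it in §4.2. The proof does not rely on the informal discussion.

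### 4.1 An intuitive explanation for the role of bridges

A policy gives a lower bound on $V^{\mathcal H}$. So does a collection of selling processes, one for each bag of a tree decomposition, provided that they agree on shared resources. Such a collection can do much better than any policy. Each process need only avoid stock-outs in its own bag, and the approximation cannot detect that stock-outs in distant bags should add up.

To build these processes, think of the $CDLP$ solution as a deck of $\tau$ cards, each describing one period's consumption. Set aside a few cards, so that no resource appears on enough of the remaining cards to sell out. Drawing from the remaining deck without replacement never causes a stock-out. If the deck has few distinct cards, such draws can be imitated by accepting true demand and occasionally closing sales for good. The imitation lasts for a constant fraction of the horizon on average.

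The difficulty is to set aside cards consistently. In the instance of Proposition 1(i), each $e_s$ requires its one card to be removed. The triangles pass all these removals on to $b_K$, whose deck becomes empty. Across a bridge, the two sides share only one count, so each side can attribute a removed card to a different product. Removals therefore do not accumulate along a tree of bridges. In our construction, each further level of bridge-depth roughly doubles the number of cards set aside.

### 4.2 Proof of Proposition 2

We first state the conditions that the local processes must satisfy. Fix a tree decomposition of $G(\mathcal H)$. Consider a family of nonnegative measures, one on the states $u_B$ of each bag $B$. We call it *consistent* if adjacent bags have the same total mass and the same marginal on their intersection.

A consistent family consists of the marginals of a single nonnegative measure on $\mathcal U$ (Vorob'ev [20]). One obtains this measure by rooting the tree and extending from each bag to its children by conditional distributions.

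**Lemma 4.** *For $t=0,\dots,\tau-1$, let $(\nu_{B,t})_B$ be a consistent family of mass $w_t$, with each $\nu_{B,t}$ supported on open states. Define*

$$\mu_{B,0}=\delta_0,\qquad\mu_{B,t+1}=\mu_{B,t}-\nu_{B,t}+\nu_{B,t}*p_B.$$

*If $\nu_{B,t}\le\mu_{B,t}$ for all $B$ and $t$, then*

$$V^{\mathcal H}\ge\frac{V^{CDLP}}\tau\sum_{t=0}^{\tau-1}w_t.$$

*Proof.* Let $V$ be feasible in (2). Every block lies in a bag, so we can write $V_t=\sum_Bv_{B,t}(u_B)$ with the sum over bags. For a family $\eta=(\eta_B)_B$, put $\langle\eta,V_t\rangle=\sum_B\int v_{B,t}\,d\eta_B$.

The family $\nu_t$ comes from a measure on the open states of $\mathcal U$. The convolution of this measure with $p$ has marginals $\nu_{B,t}*p_B$. Integrating (4) gives

$$\langle\nu_t,V_{t+1}\rangle\ge w_tV^{CDLP}/\tau+\langle\nu_t*p,V_{t+2}\rangle.$$

The family $\mu_t-\nu_t$ is nonnegative, and it is consistent by induction on $t$. Integrating (3) gives

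$$\langle\mu_t-\nu_t,V_{t+1}\rangle\ge\langle\mu_t-\nu_t,V_{t+2}\rangle.$$

Adding the two inequalities, we get $\langle\mu_t,V_{t+1}\rangle\ge w_tV^{CDLP}/\tau+\langle\mu_{t+1},V_{t+2}\rangle$. Now sum over $t$. □

For the rest of the proof, let

$$g=d2^d,\qquad\theta=7\cdot2^{d-1},\qquad\kappa=g+2\theta-1,\qquad n=\tau-g.$$

Thus $\kappa+1=(d+7)2^d$. By (5), we may assume that $\tau>\kappa$.

We use the following terms for a set $B$ of resources.

- A *pattern* is an element of $\{0,1\}^B$, and a *card* is a probability distribution on patterns. A card is *pure* if it is a point mass, and *mixed* otherwise.
- A *deck* is a list $q_1,\dots,q_n$ of cards, regarded up to order. Its *projection* to a subset of $B$ is obtained by taking the marginal of every card.
- The *demand* for a pattern $\pi$ is $\lambda_B(\pi)=\tau p_B(\pi)$. Its *reserve* is $\gamma(\pi)=\lambda_B(\pi)-\sum_kq_k(\pi)$.
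- A deck is *admissible* if all reserves are nonnegative and, for each $i\in B$, at most $c_i-1$ cards give positive probability to the event $\pi_i=1$.

Draw $t$ cards uniformly without replacement, sample a pattern independently from each, and add the patterns. Let $N_t$ be the distribution of the sum. If the deck is admissible, $N_t$ is supported on open states. Projecting the deck replaces $N_t$ by its marginal.

The next lemma is a one-step comparison of sampling with and without replacement. For related comparisons, see Diaconis and Freedman [4] and Dümbgen, Samworth, and Wellner [5].

**Lemma 5.** *For an admissible deck on $B$ with at most $\theta$ distinct cards,*

$$N_t*p_B\ge\frac{\tau-t-\kappa}{\tau-t}\,N_{t+1}\qquad(0\le t<\tau-\kappa).$$

*Proof.* Appendix. □

Next we construct a deck $D(X)$ for every sequence $X$ of at most $d$ distinct resources. The empty sequence has one pattern. Its deck consists of $n$ pure cards, with reserve $g$.

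To obtain $D(X,i)$ from $D(X)$, we split the mass of each pattern $\pi$ between $(\pi,1)$ and $(\pi,0)$. Write $\lambda=\lambda_X(\pi)$ and $\gamma=\gamma(\pi)$, and let $m=\lambda-\gamma$ be the mass of $\pi$ on the cards. If $m=0$, no card is affected.

Suppose that $m>0$. The induction in Lemma 6 will show that $\gamma>0$. The *holders* of $\pi$ are the reserve and the cards that give $\pi$ positive probability. Let $\omega_k$ be the mass of $\pi$ in holder $k$, so that $\sum_k\omega_k=\lambda$. Number the pure holders $1,\dots,M$. For $\alpha\in[0,\lambda]$, define

$$x(\alpha)=\Big[\frac{\alpha-\gamma/2}m\Big]_0^1,\qquad
\phi_k(\alpha)=\begin{cases}x(\alpha)&\text{if $k$ is a mixed card,}\\ [Mx(\alpha)-r+1]_0^1&\text{if $k$ is the $r$th pure card,}\\ (\alpha-mx(\alpha))/\gamma&\text{if $k$ is the reserve.}\end{cases}$$

Holder $k$ gives the fraction $\phi_k(\alpha)$ of its mass to $(\pi,1)$ and the rest to $(\pi,0)$, where $\alpha=\lambda_{(X,i)}(\pi,1)$. By construction, $D(X,i)$ projects to $D(X)$.

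As $\alpha$ increases, this rule uses half of the reserve, then the cards, and then the other half of the reserve. The following properties are immediate from the formulas.

- **(P1)** Each $\phi_k$ is nondecreasing with values in $[0,1]$, and $\sum_k\omega_k\phi_k(\alpha)=\alpha$. The cards contribute $mx(\alpha)$ to this sum.
- **(P2)** We have $x(\lambda-\alpha)=1-x(\alpha)$ and $\phi_k(\lambda-\alpha)=1-\phi_{\bar k}(\alpha)$, where $k\mapsto\bar k$ reverses the order of the pure holders and fixes the others.
- **(P3)** The reserve's fraction is at least $1/2$ if $x(\alpha)>0$, and equals $1/2$ if $0<x(\alpha)<1$.

**Lemma 6.** *If $X$ has length $s\le d$, then $D(X)$ is well defined and admissible, and:*

*(i) every pattern has reserve $\gamma(\pi)\ge\min\{\lambda_X(\pi),g2^{-s}\}$;*

*(ii) there are fewer than $2^s$ mixed cards, and each pattern has positive probability on at most $s$ of them.*

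*Proof.* The claims hold for $s=0$. Assume them for $X$ of length $s<d$, and add a resource $i$. If a pattern has $m>0$, then $\gamma<\lambda$, so (i) gives

$$\gamma/2\ge g2^{-s-1}\ge d\ge s+1.\tag{6}$$

In particular, the split is well defined.

For (i), suppose first that $m=0$. Then the whole demand of both new patterns is in reserve. Now let $m>0$. The reserve of $(\pi,1)$ is $\alpha-mx(\alpha)$. This is its whole demand if $x(\alpha)=0$. Otherwise it is at least $\gamma/2\ge g2^{-s-1}$, by (P3). By (P2), the same argument applies to $(\pi,0)$.

For (ii), each of the $2^s$ old patterns turns at most one pure card into a mixed card. A new pattern can appear only on that card and on the at most $s$ mixed cards that held its old pattern.

It remains to count the cards that can consume $i$, since the counts for resources in $X$ do not change. Only patterns with $m>0$ and $x(\alpha)>0$ contribute. For such a pattern, the number of cards holding $(\pi,1)$ is at most

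$$\lceil Mx(\alpha)\rceil+s<mx(\alpha)+s+1\le\alpha-\gamma/2+s+1\le\alpha,$$

by $M\le m$, (P3) and (6). If no pattern contributes, the count is zero. Otherwise it is strictly less than $\sum_\pi\lambda_{(X,i)}(\pi,1)$, which is at most $c_i$ by (1). In either case it is at most $c_i-1$. □

The key step is that two separate extensions of the same deck can be realized together. This is what allows us to cross any number of bridges without further loss.

**Lemma 7.** *Let $X$ have length $s<d$, and let $i,l$ be distinct resources outside $X$. There is an admissible deck on $X\cup\{i,l\}$, with at most $\theta$ distinct cards, that projects to both $D(X,i)$ and $D(X,l)$.*

*Proof.* Fix a pattern $\pi$ on $X$ with $m>0$. Let

$$\alpha=\lambda_{(X,i)}(\pi,1),\qquad\beta=\lambda_{(X,l)}(\pi,1),\qquad\zeta=\lambda_{(X,i,l)}(\pi,1,1).$$

Then $[\alpha+\beta-\lambda]^+\le\zeta\le\min\{\alpha,\beta\}$.

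Let $\sigma$ be a permutation of the holders that moves only pure cards. Put $x_k=\phi_k(\alpha)$ and $y_k=\phi_{\sigma(k)}(\beta)$. Given numbers

$$z_k\in\big[\,[x_k+y_k-1]^+,\ \min\{x_k,y_k\}\,\big],$$

split the mass of holder $k$ among $(\pi,1,1)$, $(\pi,1,0)$, $(\pi,0,1)$ and $(\pi,0,0)$ in the proportions

$$z_k,\qquad x_k-z_k,\qquad y_k-z_k,\qquad1-x_k-y_k+z_k.$$

If $\sum_k\omega_kz_k=\zeta$, then by (P1) the four totals equal the four demands. The new reserves are then the four parts of the old reserve, so they are nonnegative.

For fixed $\sigma$, the possible values of $\sum_k\omega_kz_k$ form the interval

$$I_\sigma=\Big[\sum_k\omega_k[x_k+y_k-1]^+,\ \sum_k\omega_k\min\{x_k,y_k\}\Big].$$

We must find $\sigma$ with $\zeta\in I_\sigma$. For the identity, the right endpoint is $\min\{\alpha,\beta\}\ge\zeta$, by (P1). For the reversal, (P1) and (P2) show that the left endpoint is

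$$\sum_k\omega_k[\phi_k(\alpha)-\phi_k(\lambda-\beta)]^+=[\alpha+\beta-\lambda]^+\le\zeta.$$

*Case 1: $x(\alpha)$ or $x(\beta)$ belongs to $\{0,1\}$.* One of the two resources then has the same fraction on all pure holders. Hence $I_\sigma$ does not depend on $\sigma$, and it contains $\zeta$.

*Case 2: both belong to $(0,1)$.* By (P3), the reserve has $x_k=y_k=1/2$. Every $I_\sigma$ therefore has length at least $\gamma/2\ge1$. Exchanging the values $y_k$ of two pure holders changes two terms of the left endpoint. These changes have opposite signs, and each has size at most 1. The left endpoint thus moves by at most 1, and the intervals before and after the exchange intersect.

Pass from the identity to the reversal by a sequence of such exchanges. The union of the resulting intervals is an interval, and it contains a point at least $\zeta$ and a point at most $\zeta$. So one of the intervals contains $\zeta$.

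Carry out this split for every pattern with $m>0$. The resulting deck projects to $D(X,i)$. It also projects to $D(X,l)$, because each $\sigma$ permutes identical cards of $D(X)$. Its reserves are nonnegative, and the limit of $c_i-1$ cards for each resource is inherited from the projections.

Finally, each old pattern creates at most two new mixed cards. There are fewer than $2^s$ old mixed cards and at most $2^{s+2}$ distinct pure cards. The number of distinct cards is therefore at most $7\cdot2^s\le\theta$. □

The last ingredient is a tree decomposition whose bags are of the two kinds covered by Lemmas 6 and 7.

**Lemma 8.** *Let $\mathrm{bd}(G)\le d$. The vertices can be ordered, and each vertex $i$ given a sequence $X_i$ of at most $d-1$ distinct earlier vertices, so that one of the following holds for each $i$:*

*(a) $X_i$ is empty, and $i$ has no predecessor;*

*(b) $X_i=(X_l,l)$ for an earlier vertex $l$, called the predecessor of $i$;*

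*(c) $X_i=X_l$ for an earlier vertex $l$, called the predecessor of $i$.*

*Put $B_i=\{i\}$ in case (a), and $B_i=X_l\cup\{l,i\}$ otherwise. The choices can be made so that joining each bag to that of its predecessor gives a tree decomposition of each component of $G$.*

*Proof.* We recursively process pairs $(C,X)$ in which $C$ is a connected induced subgraph, all neighbors of $C$ outside $C$ lie in $X$, and $\mathrm{bd}(C)\le d-|X|$. In particular $|X|\le d-1$. We start from the components of $G$, with $X$ empty.

Choose a tree of bridges $T$ of $C$ whose removal lowers its bridge-depth. Root $T$, append its vertices to the order with parents before children, and set $X_i=X$ for all of them. The predecessor of a non-root vertex is its parent, which gives case (c). The predecessor of the root is the last vertex of $X$, if there is one, which gives case (b) or (a).

Since the edges of $T$ are bridges of $C$, no other edge joins two vertices of $T$. For the same reason, each component $C'$ of $C-V(T)$ is adjacent to exactly one vertex $v$ of $T$. We continue with $(C',(X,v))$.

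Every earlier neighbor of $i$ is its parent or lies in $X_i$, so every edge lies in a bag. If $i$ has predecessor $l$, then $B_i\setminus\{i\}=X_l\cup\{l\}\subseteq B_l$. Hence, starting from any bag containing a vertex $v$ and following predecessors, we stay among bags containing $v$ until we reach $B_v$. These bags therefore form a subtree. □

We can now prove Proposition 2. Apply Lemma 8 to $G(\mathcal H)$, and join the trees of the components into one tree in any way. In cases (a) and (b), give $B_i$ the deck $D(X_i,i)$, which has fewer than $2^{d+1}\le\theta$ distinct cards by Lemma 6. In case (c), give it the deck of Lemma 7 for $X_i$, $i$ and $l$.

In every case the deck on $B_i$ projects to $D(X_i,i)$. If $i$ has predecessor $l$, then $B_i\cap B_l=X_l\cup\{l\}$, and the decks on both bags project to $D(X_l,l)$. The distributions $N_{B,t}$ of the decks are therefore consistent.

Put

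$$w_t=\binom{\tau-t}{\kappa}\Big/\binom\tau\kappa,\qquad\nu_{B,t}=w_tN_{B,t}\qquad(0\le t\le\tau-\kappa),$$

and let $w_t=0$ and $\nu_{B,t}=0$ for larger $t$. Since $w_{t+1}/w_t=(\tau-t-\kappa)/(\tau-t)$ for $t\le\tau-\kappa$, Lemma 5 gives $\nu_{B,t+1}\le\nu_{B,t}*p_B$. Starting from $\nu_{B,0}=\delta_0$, induction gives $\nu_{B,t}\le\mu_{B,t}$. Finally,

$$\sum_tw_t=\binom{\tau+1}{\kappa+1}\Big/\binom\tau\kappa=\frac{\tau+1}{\kappa+1}.$$

Lemma 4 yields $V^{\mathcal H}\ge V^{CDLP}/(\kappa+1)$. □

The proof uses the same distribution $p$ in every period. The following example shows that time-homogeneity is needed even for trees.

**Example 1.** Let the architecture be a star with center $b$ and leaves $e_1,\dots,e_K$. Divide the horizon into $K$ phases. Phase $s$ has $\ell_s\ge1$ periods and ends at period $\tau_s$, where $\tau_0=0$ and $\ell_s\ge K\tau_{s-1}$. The leaves have capacity 1, and the center has capacity $\tau=\tau_K$.

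Product $s\le K$ uses $b$ and $e_s$ and has fare 1. One further product uses only $b$ and has fare 0. If $\mathcal J$ is offered in phase $s$, product $s$ sells with probability $1/\ell_s$, and the zero-fare product sells otherwise. No other offer set produces a sale. The time-dependent version of $CDLP$ has value $K$.

Lemma 2 remains valid with time-dependent probabilities. Apply it with $E_t(u)=[u_b-t+1]^+$ and the nonnegative function

$$V_t(u)=1-\sum_su_{e_s}\mathbb 1_{[\tau_{s-1}<u_b\le\tau_s]}+\sum_s\frac{[\tau_{s-1}-u_b]^+}{\ell_s}\qquad(t\le\tau).$$

Suppose that $\mathcal J$ is offered in phase $s$ and that $E_t(u)=0$. Then all leaves are unsold, $u_b<\tau_s$, and no sale increases the function. If $u_b\ge\tau_{s-1}$, a sale of product $s$ lowers it by at least 1. If $u_b<\tau_{s-1}$, every sale lowers it by at least $1/\ell_s$. In both cases the expected decrease covers the expected revenue $1/\ell_s$.

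Hence $V^{\mathcal H}\le V_1(0)\le2$, and the ratio is at least $K/2$.

## 5 Disjoint blocks and equal capacities

In two cases, Lemma 4 gives the exact constant. Case (i) below uses the familiar device of attenuating offers to a prescribed probability (Alaei [2]; Ezra, Feldman, Gravin, and Tang [6]). The expression $(1-e^{-k})/k$ is known as a guarantee for policies when each product uses at most $k$ resources (Marinkovic, Soto, and Verdugo [15]; see also [13]). Here $k$ is a feature of the approximation, and products are unrestricted.

**Proposition 4.** *Suppose that either*

*(i) the blocks are disjoint and have at most $k$ resources each, or*

*(ii) $G(\mathcal H)$ has treewidth at most $k-1$ and all capacities are equal.*

*Then*

$$V^{CDLP}\le\frac k{1-e^{-k}}\,V^{\mathcal H}.$$

*In both cases the constant is best possible if some block has $k$ resources.*

*Proof.* By (5), we may assume that $\tau>k$. It suffices to apply Lemma 4 with masses $w_t=(1-k/\tau)^t$, because $\sum_tw_t\ge\tau(1-e^{-k})/k$.

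(i) Use the blocks as bags, so that consistency only requires equal masses. Suppose that $\nu_{B,s}$ has been chosen for all $s<t$. By (1), the mean of $u_i$ under $\mu_{B,t}$ is at most $(c_i/\tau)\sum_{s<t}w_s$. Markov's inequality and a union bound show that the open states have mass at least

$$1-\frac k\tau\sum_{s<t}w_s=w_t.$$

Restrict $\mu_{B,t}$ to the open states and scale it down to mass $w_t$ to obtain $\nu_{B,t}$.

(ii) Let $c$ be the common capacity, and use bags of size at most $k$. If $\tau\le kc$, the firm can draw its offer set from $h$ in each of the first $\min\{c,\tau\}\ge\tau/k$ periods, and the claim follows.

Otherwise let $\beta=kc/\tau<1$. By (1), $p_B(0)\ge1-\beta$. For each integer $r\ge0$, the measure

$$Q_r=\delta_0+\frac{1-(1-\beta)^r}\beta\,(p_B-\delta_0)$$

is therefore a distribution on $\{0,1\}^B$. It satisfies

$$Q_r\ge(1-\beta)^r\delta_0,\qquad Q_{r+1}-Q_r=(1-\beta)^r(p_B-\delta_0).\tag{7}$$

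Throw $t$ balls independently and uniformly into $c$ boxes, and let $r_1,\dots,r_c$ be the counts. Define

$$\nu_{B,t}=\mathbb E\big[(1-\beta)^{r_1}\,Q_{r_2}*\cdots*Q_{r_c}\big],$$

where an empty convolution is $\delta_0$. This measure is supported on open states and has mass $(1-\beta/c)^t=w_t$. The family is consistent because the formula commutes with taking marginals.

The identity in (7) and the symmetry of the boxes give $\mu_{B,t}=\mathbb E[Q_{r_1}*\cdots*Q_{r_c}]$ by induction on $t$. The inequality in (7) then gives $\nu_{B,t}\le\mu_{B,t}$.

For sharpness, give all resources capacity 1 and take $\tau\ge k$. For each resource of a block of size $k$, introduce one product of fare 1 that uses only that resource. Let $P_j(\mathcal J)=1/\tau$, and let no other offer set produce a sale. The value function depends only on this block, so $V^{\mathcal H}=V^{DP}=1-(1-k/\tau)^\tau$, while $V^{CDLP}=k$. Let $\tau\to\infty$. □

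For $k=1$, this replaces the factor 2 of [9] by the sharp factor $e/(e-1)\approx1.58$. Kunnumkal and Talluri [10] show that the factor 2 is essentially tight. Proposition 4 implies that approaching it requires choice probabilities that vary over time.

**Proposition 5.** *Over any family of architectures, $\Gamma^{=}(\mathcal H)$ is bounded if and only if the treewidth of $G(\mathcal H)$ is bounded.*

*Proof.* One direction is Proposition 4(ii). For the other, we use the theorem of Robertson and Seymour [17] that each planar graph is a minor of every graph of sufficiently large treewidth. By Lemma 3, it suffices to find, for every $K$, a planar architecture and a unit-capacity instance with ratio at least $K$. We use an additive version of the standard crossover gadget for planar circuits.

Draw $2K$ lines in the plane, no two parallel and no three concurrent. The crossings cut the lines into pieces, which are segments or rays. Introduce a unit-capacity resource for each crossing and each piece. Join each crossing to its four incident pieces, and join these four pieces in a cycle around the crossing. The resulting graph is planar.

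Product $j$ has fare 1 and uses all pieces and crossings on line $j$. Let $\tau=K$ and $P_j(\mathcal J)=1/(2K)$, and let no other offer set produce a sale. Each resource is used by at most two products, so $V^{CDLP}=K$.

Let $E$ be the sum of $(u_x-u_s-u_{s'})^2$ over all crossings $x$ and all pairs of incident pieces $s,s'$ on different lines. These triples are triangles of the graph, and $E$ is conserved. If $E(u)=0$, the two pieces of a line on either side of a crossing have the same value. Hence all pieces of line $j$ have a common value $z_j$.

Any two lines have adjacent pieces, so $(1-\sum_jz_j)^2$ agrees on $\{E=0\}$ with a sum of vertex and edge terms. Use this sum as $V_t$ for all $t\le\tau$. On $\{E=0\}$ it is nonnegative, equals 1 at $u=0$, and equals 0 after one sale. The set $\mathcal J$ is available only at $u=0$, so (2) holds wherever $E=0$. By Lemma 2, the bound is at most 1. □

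## 6 Conclusions

With time-homogeneous choice probabilities, the constant-factor limit that Kunnumkal and Talluri found for separable approximations extends exactly to the families of bounded bridge-depth. The dividing line is the same for general, independent and single-segment MNL demand. For general choice models with equal capacities, it moves to bounded treewidth. The results concern worst cases, and leave room for the improvements of a few percent that matter in practice.

Several questions remain. The largest gain of a forest lies between $2/(1-e^{-2})\approx2.31$ and 16, and our bounds at bridge-depth $d$ differ by a factor of order $d$. Our examples contain resources of unit capacity, and we have not determined the dividing line when all capacities must be large. Example 1 shows that the characterization for time-varying choice probabilities must be different, and we leave it open.

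## Appendix

### Proof of Lemma 1

(i) A *necklace minor of length $t$* in a graph is a sequence of $t+1$ disjoint connected vertex sets with at least two edges between any two consecutive sets. Section 4 of [3] proves that the bridge-depth of a graph is bounded by a function of the largest length of a necklace minor. It therefore suffices to obtain $C_{k+1}$ from such a sequence $S_1,\dots,S_{2k}$.

For each $s\le k$, take two edges between $S_{2s-1}$ and $S_{2s}$, and join their ends by paths within these sets. This gives a cycle $Z_s$ that meets both sets. It has at least three vertices because the graph is simple.

For $s<k$, take a shortest path from $Z_s$ to $Z_{s+1}$ within the connected set $S_{2s}\cup S_{2s+1}$. These paths are pairwise disjoint and meet the cycles only at their ends. Contract each path to a vertex. Then contract each cycle to a triangle, keeping its at most two attachment vertices distinct. The result is $C_{k+1}$.

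(ii) The case $d=1$ is a single vertex. For $d>1$, deleting $b_{2^{d-1}}$ from $C_{2^d-1}$ leaves two copies of $C_{2^{d-1}-1}$, each with one pendant edge. That edge is the only bridge of its component, so it does not affect the bridge-depth. The claim follows by induction. □

### Proof of Lemma 5

Let the distinct cards have multiplicities $n_1,n_2,\dots$, which sum to $n$. When $t$ cards are drawn without replacement, the vector $y$ of numbers drawn of each kind has distribution

$$H_t(y)=\prod_k\binom{n_k}{y_k}\Big/\binom nt.$$

Let $H_t^+$ be the distribution after adding one more card, drawn independently and uniformly from the whole deck.

Fix $y$ with $H_{t+1}(y)>0$. All sums over $k$ below are restricted to the indices with $y_k\ge1$, and we let $\theta'\le\theta$ be their number. From $H_t^+(y)=\sum_k(n_k/n)H_t(y-\mathbf e_k)$, where $\mathbf e_k$ is the $k$th unit vector, we obtain

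$$\frac{H_t^+(y)}{H_{t+1}(y)}=\frac{n-t}n\sum_k\frac{y_k}{t+1}\cdot\frac1{1-(y_k-1)/n_k}.$$

The weights $y_k/(t+1)$ sum to 1, and $0\le(y_k-1)/n_k<1$. By Jensen's inequality,

$$\frac{H_t^+(y)}{H_{t+1}(y)}\ge\frac{n-t}{n(1-\xi)},\qquad\text{where}\quad\xi=\frac1{t+1}\sum_k\frac{y_k(y_k-1)}{n_k}<1.$$

The Cauchy–Schwarz inequality gives

$$\sum_k\frac{y_k(y_k-1)}{n_k}\ge\sum_k\frac{(y_k-1)^2}{n_k}\ge\frac{(t+1-\theta')^2}n\ge\frac{(t+1)(t+1-2\theta)}n.$$

Thus $\xi\ge(t+1-2\theta)/n$. Writing $r=n-t$, we conclude that

$$H_t^+\ge\frac r{r+2\theta-1}\,H_{t+1}.$$

Sampling patterns from the drawn cards and adding them preserves this inequality. Hence $N_t*\bar q\ge\frac r{r+2\theta-1}N_{t+1}$, where $\bar q$ is the average of the $n$ cards.

Since the reserves are nonnegative, $p_B\ge\frac n{n+g}\bar q$. The condition $0\le t<\tau-\kappa$ gives $2\theta\le r\le n$, and so

$$\frac n{n+g}\cdot\frac r{r+2\theta-1}\ \ge\ \frac r{r+g}\cdot\frac{r-2\theta+1}r\ =\ \frac{\tau-t-\kappa}{\tau-t}.$$

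This proves the lemma. □
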